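# A short proof of geometric ergodicity for data augmentation in Bayesian robit regression with a normal prior

Claude

*Autonomous unpublished manuscript*

**Abstract:** Roy (2012) showed that the data augmentation (DA) algorithm for Bayesian robit regression with a normal prior is geometrically ergodic, under restrictions on the design, the responses, the prior, the sample size and the degrees of freedom $\nu$. We give a short proof that needs none of these restrictions and covers every $\nu>0$ and every proper normal prior. A single application of the Cauchy–Schwarz inequality to a penalized sum of squares yields both a drift condition and a minorization condition. Two further short arguments show that the DA operator is trace class for every $\nu>0$, as was known for $\nu>2$, and that Roy's sandwich algorithm, which is defined for prior mean zero, is uniformly ergodic.

**AMS 2000 subject classifications:** Primary 60J05; secondary 62F15.

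**Keywords and phrases:** Data augmentation, drift condition, geometric ergodicity, minorization, robit regression, sandwich algorithm.

**Contents**

1. Introduction
2. Geometric ergodicity of the DA algorithm
3. The sandwich algorithm
4. An example
5. Discussion

Appendix A: An inequality for the penalized sum of squares
Appendix B: Proof of Theorem 1
Appendix C: Proofs of Propositions 1 and 2

## 1. Introduction

Robit regression [1, 8] limits the influence of outlying binary observations by using a Student's $t$ link. The responses $Y_1,\dots,Y_n$ are independent with $P(Y_i=1)=F_\nu(x_i^T\beta)$, where $F_\nu$ is the $t$ distribution function with known degrees of freedom $\nu>0$, and $x_i^T$ is the $i$th row of the $n\times p$ design matrix $X$. Give $\beta$ the prior $N_p(\beta_a,\Sigma_a^{-1})$, with $\Sigma_a$ positive definite. Writing $\phi_p$ for the $p$-variate normal density, the posterior density is

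$$
\pi(\beta|y)\propto \phi_p(\beta;\beta_a,\Sigma_a^{-1})\prod_{i=1}^n F_\nu(x_i^T\beta)^{y_i}\{1-F_\nu(x_i^T\beta)\}^{1-y_i}. \tag{1.1}
$$

Expectations under (1.1) can be estimated by averages along a data augmentation (DA) Markov chain. This chain is reversible, so geometric ergodicity gives a central limit theorem (CLT) for every square integrable function [11].

Roy [14] established geometric ergodicity when $\nu>2$, $\Sigma_a=cX^TX$, the data satisfy two further conditions, and $n$ lies below a threshold proportional to $c$. That argument uses a series of matrix inequalities, moments of truncated $t$ variables, a Mills ratio bound and a partition of $\mathbb R^p$ into cones. Mukherjee, Khare and Chakraborty [9] later obtained geometric ergodicity for $\nu>2$, with arbitrary data and normal prior, by way of the stronger statement that the DA operator is trace class. (We quote their result from the survey [15].) The survey observes that the drift method has needed stronger assumptions than the trace class method for this chain, and attributes this to the latent precision variables. For the probit chain, which has no such variables, Chakraborty and Khare [3] gave a drift proof valid for all proper normal priors.

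Here we show that the latent precisions in fact make a drift proof very short. Given the latent data, the next state has density proportional to $e^{-Q/2}$, where $Q$ is a penalized sum of squares. The precisions cancel the latent residuals in $Q$, so the mean of $Q(b)$ is bounded by an explicit quadratic in $b$. Minimizing this bound gives the drift condition, and exponentiating it gives the minorization condition. The only outside result needed is Harris's theorem for general Markov chains. The proof covers all $\nu>0$. To our knowledge, the range $0<\nu\le2$ is new.

Section 2 describes the algorithm and states the main theorem. Section 3 treats the sandwich algorithm, Section 4 revisits the example of [14], and Section 5 contains closing remarks. Appendices A and B contain the whole proof of the main theorem. The two supplementary results are proved in Appendix C.

## 2. Geometric ergodicity of the DA algorithm

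### 2.1. The algorithm

Gamma distributions are written with shape and rate parameters. From the state $\beta$, the DA algorithm of [14] produces $\beta'$ as follows.

1. Independently for $i=1,\dots,n$, draw $z_i$ from the $t_\nu$ distribution with location $x_i^T\beta$ and scale 1, truncated to $(0,\infty)$ if $y_i=1$ and to $(-\infty,0]$ if $y_i=0$. Put $e_i=z_i-x_i^T\beta$ and draw
$$\lambda_i\sim\text{Gamma}\Big(\frac{\nu+1}{2},\frac{\nu+e_i^2}{2}\Big).$$
2. Draw $\beta'\sim N_p(\hat\beta,P^{-1})$, where $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$, $P=X^T\Lambda X+\Sigma_a$ and $\hat\beta=P^{-1}(X^T\Lambda z+\Sigma_a\beta_a)$.

The two steps are the conditionals of a joint density for $\beta$ and $(\lambda,z)$ whose $\beta$-marginal is (1.1). The posterior distribution $\Pi$ is therefore invariant. Let $K$ be the transition function, $k(\beta'|\beta)$ its density, and $E_\beta$ the expectation over one iteration started at $\beta$.

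Put $\|v\|_a^2=v^T\Sigma_a v$ and define

$$
V(b)=\|b-\beta_a\|_a^2,\qquad Q(b)=V(b)+\sum_{i=1}^n\lambda_i(z_i-x_i^Tb)^2,\qquad q=\min_b Q(b)\ge0 .
$$

Completing the square gives $Q(b)=q+(b-\hat\beta)^TP(b-\hat\beta)$. Thus Step 2 draws from the density

$$
\pi(b|\lambda,z,y)=(2\pi)^{-p/2}|P|^{1/2}e^{-\{Q(b)-q\}/2}. \tag{2.1}
$$

Let $\tau$ be the largest eigenvalue of $X\Sigma_a^{-1}X^T$, so that $\sum_i(x_i^Tv)^2\le\tau\|v\|_a^2$ for all $v$. We use the constants

$$
\eta=\frac{(\nu+1)\tau}{\nu},\qquad d=n(\nu+1),\qquad C=(2\pi)^{-p/2}|\Sigma_a|^{1/2}.
$$

### 2.2. Convergence of the algorithm

We use the following standard form of Harris's theorem ([5, Theorem 1.2]; see also [13, Theorem 12]).

**Harris's theorem.** *Let $K$ be a Markov transition function with invariant probability measure $\Pi$, and let $V$ be a finite, nonnegative, measurable function. Suppose that*

* *(drift) $KV\le\rho V+L$ for some $\rho\in[0,1)$ and $L<\infty$;*
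* *(minorization) for some $R>2L/(1-\rho)$, some $\varepsilon>0$ and some probability measure $\mu$, we have $K(\beta,\cdot)\ge\varepsilon\mu(\cdot)$ whenever $V(\beta)\le R$.*

*Then there are $M<\infty$ and $r\in(0,1)$ such that, for all $\beta$ and $m$,*

$$
\|K^m(\beta,\cdot)-\Pi\|_{\rm TV}\le M\{1+V(\beta)\}r^m. \tag{2.2}
$$

Our main result is proved in Appendix B.

**Theorem 1.** *For every $\nu>0$, all $n,p,X,y,\beta_a$, and every positive definite $\Sigma_a$, the DA algorithm is geometrically ergodic. More precisely, (2.2) holds with $V(\beta)=\|\beta-\beta_a\|_a^2$, and*

$$
(KV)(\beta)\le\frac{\eta}{1+\eta}\,V(\beta)+n(\nu+1)+p\qquad\text{for all }\beta\in\mathbb R^p. \tag{2.3}
$$

The main theorem of [14] is the following special case.

**Corollary 1** ([14, Theorem 1]). *Suppose that $X$ has full column rank and that $\sum_i a_i(1-2y_i)x_i=0$ for some $a_1,\dots,a_n>0$. If $\Sigma_a=cX^TX$, $\nu>2$ and*

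$$
n<\frac{c\nu}{(\nu+1)\big(1+2\sqrt{\beta_a^TX^TX\beta_a}\big)},
$$

*then the DA algorithm is geometrically ergodic.*

Indeed, these hypotheses force $c>0$ and make $\Sigma_a$ positive definite, which is all that Theorem 1 requires. For this prior $\tau=1/c$, so the drift coefficient in (2.3) is $(\nu+1)/(\nu+1+c\nu)$, whatever $n$ and $p$ may be.

*Remark.* Avoiding truncated moments also bypasses a faulty step in [14]. For $y_i=0$ and $u=x_i^T\beta$, the expression given for $E(z_i^2|\beta,y)$ before equation (B.7) of that paper equals $\nu/(\nu-2)+u^2-uE(t\,|\,t>u)$, where $t\sim t_\nu$. Since $E(t\,|\,t>u)\sim u\nu/(\nu-1)$ as $u\to\infty$, this expression is negative for large $u$. Theorem 1 shows that the conclusion drawn in [14] is nevertheless correct.

The function $Q$ also gives a brief proof of the trace class theorem of [9], extended to all $\nu>0$. Theorem 1 does not depend on it.

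**Proposition 1.** *Under the assumptions of Theorem 1, $K$ is a trace class operator on $L^2(\Pi)$.*

## 3. The sandwich algorithm

Suppose that $\beta_a=0$. Using the construction of Hobert and Marchev [7], Roy [14] inserts a rescaling of $z$ between Steps 1 and 2. In our notation, one draws $g>0$ with

$$
g^2\sim\text{Gamma}(n/2,\,q/2)
$$

and replaces $z$ by $gz$. Here $q=z^T\Lambda z-z^T\Lambda XP^{-1}X^T\Lambda z$, which is positive because $z\neq0$ almost surely. The new state is then drawn from $N_p(g\hat\beta,P^{-1})$. The resulting transition function $\breve K$ is reversible with respect to $\Pi$ [7, 14].

Corollary 2 of [14] states that $\breve K$ is geometrically ergodic under the hypotheses of our Corollary 1. In fact it converges uniformly in the starting point, a property we have not found in earlier work.

**Proposition 2.** *Let $\nu>0$ and $\beta_a=0$, and let $\Sigma_a$ be positive definite. For all $n,p,X,y$ and $m$,*

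$$
\sup_{\beta}\|\breve K^m(\beta,\cdot)-\Pi\|_{\rm TV}\le(1-\breve\varepsilon)^m,\qquad\text{where }\ \breve\varepsilon=\{2(1+n\eta)\}^{-p/2}e^{-n(1+n\eta)}.
$$

The reason is that the rescaling replaces $q$ by a $\chi^2_n$ variable, however large $q$ was. Brown and Khare [2] study in general how one-step bounds that do not depend on the starting point lead to uniform ergodicity.

## 4. An example

The example in [14, Section 4] has $n=7$, $p=2$, $\nu=3$, $\beta_a=0$ and $\Sigma_a=cX^TX$. Inequality (2.3) becomes

$$
KV\le\frac{4}{4+3c}\,V+30 .
$$

The drift coefficient is about $0.125$ for the first value used there, $c\approx9.338$, and about $0.996$ for the second, $c=0.005$. The second value violates the bound on $n$ in Corollary 1, and [14] had to assume the CLT in that case. Theorem 1 and Proposition 2 justify this assumption for both algorithms, as does [9], since $\nu>2$ here.

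## 5. Discussion

The proof of Theorem 1 uses Step 1 only through the identity $E(\lambda_i|z,\beta)=(\nu+1)/(\nu+e_i^2)$. The distribution of $z$ never enters, which is why neither the responses nor the moments of the $t$ distribution matter. This identity is the familiar downweighting of outliers by $t$ models [8]. It also appears in [14], where the right side is replaced by $(\nu+1)/\nu$ and the cancellation of $e_i^2$ is lost.

The other ingredients have precedents too. Comparing a penalized least squares minimum with its value at a trial point is a standard device. Bounding a normal full conditional from below with the help of the prior precision is used by Choi and Hobert [4] for the Pólya–Gamma sampler. What we add is the pairing of Lemma 1 below with a trial point between the prior mean and the current state.

Our minorization constants are exponentially small, so the results do not give useful mixing time bounds for large $n$ or $p$. The method also needs a proper normal prior. For trace class results on the related Student's $t$ linear model, including improper priors, see Hamura [6].

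## Appendix A: An inequality for the penalized sum of squares

**Lemma 1.** *For all $\beta,b\in\mathbb R^p$,*

$$
E_\beta Q(b)\le V(b)+\eta\|b-\beta\|_a^2+d .
$$

*Proof.* Put $v_i=x_i^T(\beta-b)$. By the Cauchy–Schwarz inequality,

$$
(z_i-x_i^Tb)^2=(e_i+v_i)^2\le(e_i^2+\nu)(1+v_i^2/\nu).
$$

Since $E_\beta(\lambda_i|z)=(\nu+1)/(e_i^2+\nu)$, it follows that

$$
E_\beta\{\lambda_i(z_i-x_i^Tb)^2\}\le(\nu+1)(1+v_i^2/\nu).
$$

Sum over $i$ and use $\sum_iv_i^2\le\tau\|b-\beta\|_a^2$. $\square$

## Appendix B: Proof of Theorem 1

*Proof.* We check the two hypotheses of Harris's theorem.

*Drift.* Given $(\lambda,z)$, the variable $Q(\beta')-q$ is $\chi^2_p$. Since $V\le Q$, we have $E\{V(\beta')|\lambda,z\}\le p+q\le p+Q(b)$ for every $b$. Take $b=\beta_a+\rho(\beta-\beta_a)$ with $\rho=\eta/(1+\eta)<1$. Lemma 1 gives

$$
(KV)(\beta)\le p+d+\{\rho^2+\eta(1-\rho)^2\}V(\beta)=p+d+\rho V(\beta),
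$$

which is (2.3).

*Minorization.* Fix any $R>0$ and let $V(\beta)\le R$, so that $\|b-\beta\|_a^2\le2V(b)+2R$ for every $b$. Since $|P|\ge|\Sigma_a|$ and $q\ge0$, the density (2.1) is at least $Ce^{-Q(b)/2}$. By Jensen's inequality and Lemma 1,

$$
k(b|\beta)\ge C\exp\{-\tfrac12E_\beta Q(b)\}\ge C\exp\{-\tfrac12(1+2\eta)V(b)-\eta R-\tfrac d2\}.
$$

The right side is a positive multiple of a normal density in $b$ and does not depend on $\beta$. As $R$ was arbitrary, Harris's theorem gives (2.2). $\square$

## Appendix C: Proofs of Propositions 1 and 2

Put $S=\sum_i\lambda_i(\nu+e_i^2)$ and $T=\tau S/\nu$. Given $z$, the summands of $S$ are independent $\chi^2_{\nu+1}$ variables. Hence $S\sim\chi^2_d$ for every $\beta$, and $E_\beta T=n\eta$. Since $\lambda_i\le S/\nu$ for each $i$, we have, in the order of positive semidefinite matrices,

$$
X^T\Lambda X\preceq T\Sigma_a,\qquad \Sigma_a\preceq P\preceq(1+T)\Sigma_a. \tag{C.1}
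$$

*Proof of Proposition 1.* A DA operator is trace class if and only if $\int k(\beta|\beta)\,d\beta<\infty$ [10, Theorem 2]. Let $u_i=x_i^T(\beta-\beta_a)$ and $b=\beta-\delta(\beta-\beta_a)$. Then $z_i-x_i^Tb=e_i+\delta u_i$, and

$$
(e_i+\delta u_i)^2-e_i^2\le \tfrac12e_i^2+3\delta^2u_i^2 .
$$

Also $\sum_i\lambda_ie_i^2\le S$, and $\sum_i\lambda_iu_i^2\le TV(\beta)$ by (C.1). Taking $\delta=1/(1+3T)$, we get

$$
Q(\beta)-q\ge Q(\beta)-Q(b)\ge(2\delta-\delta^2-3T\delta^2)V(\beta)-\frac S2=\frac{V(\beta)}{1+3T}-\frac S2 .
$$

By (2.1) and (C.1),

$$
k(\beta|\beta)\le C\,E_\beta\Big[(1+T)^{p/2}e^{S/4}\exp\Big\{-\frac{V(\beta)}{2(1+3T)}\Big\}\Big].
$$

The law of $S$, and so of $(S,T)$, does not depend on $\beta$. Tonelli's theorem therefore yields

$$
\int k(\beta|\beta)\,d\beta\le E\big[(1+T)^{p/2}(1+3T)^{p/2}e^{S/4}\big].
$$

This is finite because $T$ is a constant multiple of $S$ and $Ee^{sS}<\infty$ for $s<1/2$. $\square$

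*Proof of Proposition 2.* Here $V(b)=\|b\|_a^2$ and $V(\hat\beta)\le Q(\hat\beta)=q$. By (C.1),

$$
\tfrac12(b-g\hat\beta)^TP(b-g\hat\beta)\le(1+T)\{V(b)+g^2q\}.
$$

Since $E(g^2q|\lambda,z)=n$, the right side has mean $(1+n\eta)\{V(b)+n\}$. Using $|P|\ge|\Sigma_a|$ and Jensen's inequality, the transition density of $\breve K$ satisfies

$$
\breve k(b|\beta)\ge C\exp\big[-(1+n\eta)\{V(b)+n\}\big]\qquad\text{for all }\beta,b .
$$

The right side integrates to $\breve\varepsilon$. Thus $\breve K(\beta,\cdot)\ge\breve\varepsilon\mu(\cdot)$ for all $\beta$ and a fixed probability measure $\mu$. By Doeblin's theorem [12, Theorem 8], such a minorization bounds the total variation distance to $\Pi$ after $m$ steps by $(1-\breve\varepsilon)^m$. $\square$
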